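# Privacy Loss Is Memorization over Temperature: An Equivalence for Noisy Gradient Descent on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Which property of a learning problem decides how much the final model of noisy gradient descent reveals about a training record? Can the model expose a record that it fits no better than an unseen one? We answer both questions for convex losses. For every pair of neighboring datasets, in the worst case over the starting point and the number of steps, the Rényi privacy loss equals the *memorization* of the differing records divided by the temperature and the dataset size. This holds in the high-privacy regime, up to polylogarithmic factors and the cost of a single step. Three further quantities agree with these two: the squared advantage of the best membership test, the normalized distance between two coupled runs, and the variance of the records' training loss on one dataset. The result is dimension-free, allows minibatches and non-smooth losses, and needs neither strong convexity nor a bounded domain. As a consequence, stability bounds become privacy bounds, and noisy SGD with isotropic noise matches the utility of the regularized exponential mechanism in every norm, up to logarithmic factors.

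## 1 Introduction

Composition theorems charge an iterative algorithm for all of its iterates, even if only the last one is released. Following privacy amplification by iteration [15], Chourasia, Ye and Shokri [13] proved that the privacy loss of the last iterate of noisy gradient descent converges when the loss is smooth and strongly convex. Later work added minibatches [24, 30], replaced strong convexity by a bounded domain [2], obtained sharp trade-off functions [9], and treated some non-smooth or non-convex losses [8, 11, 12].

These bounds depend on the Euclidean sensitivity of the gradient, together with a contraction rate or a diameter. Where they are tight, they are tight for the *worst* loss with those parameters. They do not determine the leakage of a given loss. Empirical audits [19] have the opposite defect. They measure a given loss, but the failure of one attack does not exclude a better one.

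At equilibrium there is an exact answer. For two Gibbs distributions, the symmetrized KL divergence equals an expected gap in loss divided by the temperature. This identity underlies the equivalence of on-average KL privacy and generalization for Gibbs sampling [28, 3], and it is closely related to the optimality of loss-based membership inference [25]. It uses the explicit density, which is unavailable at finite time. For general algorithms no such statement holds, since a model can generalize and still reveal its training set [31].

We show that the identity survives along the whole trajectory of noisy gradient descent on convex losses. (Simplified theorem.) Fix neighboring datasets of size $n$, a step size $\eta$ and a temperature $\sigma^2$. Take each quantity below in the worst case over the starting point and the number of steps $m\le K$. If one of them is small, then up to polylogarithmic factors and the cost of one step,

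$$
\frac{\text{Rényi privacy loss}}{\text{order }\alpha}
\approx(\text{membership advantage})^2
\approx\frac{\text{memorization}}{n\sigma^2}
\approx\frac{\text{loss variance}}{(n\sigma^2)^2}
\approx\frac{\mathbb E\|\theta_m-\theta_m'\|^2}{\eta\sigma^2m}.
$$

Here memorization is the increase in a record's loss when the record is swapped out of the training set, averaged over the iterations. It is a loss-valued version of the score in [14].

The theorem is a **tightness guarantee for every convex loss**. It also shows that, for this algorithm, **stability implies differential privacy**, and so does a small total variation distance. The limiting bounds of [13] and [2] turn out to be two standard stability estimates. Stability does not refer to Euclidean geometry, so we also obtain **near-optimal utility** in $\ell_p$ geometries with isotropic noise.

Our upper bound steers one run into another and pays for the steering by a change of measure. This device comes from [4, 15, 2]; see also [1, 8]. Its cost for non-smooth losses was computed in [11], using the expansion bound of [5]. We add three ingredients:

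- We restart the coupling at dyadic times and charge each piece to memorization.
- We upgrade the resulting second moments to Gaussian tails.
- For the converse, we show that small memorization makes the cumulative future loss nearly Lipschitz. We then run a doubling recursion, similar in spirit to those used for sums of dependent variables [23].

## 2 Preliminaries on differential privacy

Datasets $D,D'\in\mathcal X^n$ are *neighboring* if $D'$ is obtained by replacing one record $\mathbf x$ of $D$ with $\mathbf x'$.

**Definition 2.1** (Rényi differential privacy [22]). For $\alpha>1$, let
$$R_\alpha(P\|Q)=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dQ}\Big)^{\alpha}dQ,$$
and let $R_1$ be the KL divergence. An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-RDP if $R_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\varepsilon$ for all neighboring $D,D'$.

We use the data processing inequality and Pinsker's inequality $\mathrm{TV}^2\le R_1/2$. An $(\alpha,\varepsilon)$-RDP algorithm is $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP [22]. By joint convexity, a bound that holds for every fixed starting point also holds for any data-independent random one.

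The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\Lambda=\log_2(2K)$.

## 3 Privacy analysis of noisy gradient descent

Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex, and let $\mathcal L_D(\theta)=\frac1n\sum_i\ell(\theta;\mathbf x_i)$.

> **Algorithm 1: Noisy (stochastic) gradient descent**
>
> **Input:** dataset $D$, batch size $b\le n$, step size $\eta$, temperature $\sigma^2$, start $\theta_0\in\mathcal C$.
>
> For $k=0,\dots,K-1$:
> 1. Draw a uniformly random $B_k\subseteq[n]$ of size $b$ and $Z_k\sim\mathcal N(0,\mathbb I_d)$, independently.
> 2. Set $\theta_{k+1}=\Pi_{\mathcal C}\big(\theta_k-\eta\, g_{B_k}(\theta_k)+\sqrt{2\eta}\,\sigma Z_k\big)$, where $g_B=\frac1b\sum_{i\in B}\nabla\ell(\cdot\,;\mathbf x_i)$.
>
> **Output** $\theta_K$.

The algorithm of [13] is the case $b=n$. We fix neighboring $D,D'$ and assume throughout that one of the following holds. Each case defines a *one-step cost* $\tau>0$.

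- **(S)** The losses are convex and $\beta$-smooth on $\mathbb R^d$, $\eta\le\frac1{2\beta}$, and $\|\nabla\ell(\cdot\,;\mathbf x)-\nabla\ell(\cdot\,;\mathbf x')\|\le S_g$ on $\mathcal C$. Then $\tau=\frac{\eta S_g^2}{b^2\sigma^2}$.
- **(N)** The losses are convex on $\mathcal C$, and $\nabla\ell$ is a measurable choice of subgradient with norm at most $L$. Then $\tau=\frac{4\eta L^2}{\sigma^2}$.

One step has Rényi privacy loss at most $\alpha\tau/4$, so plain composition gives $\alpha\tau K/4$.

Let $\theta_k,\theta_k'$ be the runs on $D,D'$ with the same batches and the same noise, and let $\Theta_k,\Theta_k'$ be their laws. Put

$$
u(\theta)=\frac{\ell(\theta;\mathbf x')-\ell(\theta;\mathbf x)}{n\sigma^2},\qquad
\bar u_m=\frac1m\sum_{k<m}u(\theta_k),\qquad
\bar u_m'=\frac1m\sum_{k<m}u(\theta_k').
$$

**Definition 3.1** (Four measures of leakage). With all suprema taken over $\theta_0=\theta_0'\in\mathcal C$ and $1\le m\le K$,

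$$
\begin{aligned}
\mathsf{Mem}&=\sup\ \mathbb E[\bar u_m-\bar u_m'],
&\qquad \mathsf{Dist}&=\sup\ \frac{\mathbb E\|\theta_m-\theta_m'\|^2}{\eta\sigma^2m},\\
\mathsf{Fluc}&=\sup\ \mathrm{Var}(\bar u_m),
&\qquad \mathsf{Adv}&=\sup\ \mathrm{TV}(\Theta_m,\Theta_m')^2 .
\end{aligned}
$$

To interpret $\mathsf{Mem}$, note that

$$
n\sigma^2\big(u(\theta_k)-u(\theta_k')\big)
=\big[\ell(\theta_k';\mathbf x)-\ell(\theta_k;\mathbf x)\big]
+\big[\ell(\theta_k;\mathbf x')-\ell(\theta_k';\mathbf x')\big].
$$

Each bracket is the loss of a record when it is absent from training, minus its loss when it is present. For i.i.d. data, the mean of each bracket is the expected generalization gap.

### 3.1 Coupled runs of noisy GD

Replacing $\theta$ by $\theta/(\sigma\sqrt\eta)$ and $\ell$ by $\ell/\sigma^2$ reduces to $\eta=\sigma=1$. It changes neither $\tau$ nor the four measures. **All lemmas are stated in these units.**

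Write $T_B\theta=\theta-g_B(\theta)$, and use primes for $D'$. Let
$$\mathcal B_D(\vartheta,\theta)=\mathcal L_D(\vartheta)-\mathcal L_D(\theta)-\langle\nabla\mathcal L_D(\theta),\vartheta-\theta\rangle\ge0$$
be the Bregman divergence.

**Lemma 1** (One step). For all $\theta,\vartheta\in\mathcal C$ and all batches $B$:

1. $\|T_B\theta-T_B'\theta\|^2\le\tau$.
2. $\|T_B\theta-T_B\vartheta\|^2\le\|\theta-\vartheta\|^2-\langle g_B(\theta)-g_B(\vartheta),\theta-\vartheta\rangle+\tau\le\|\theta-\vartheta\|^2+\tau$, and likewise for $T_B'$.
3. $\mathbb E_B\|T_B\theta-T_B'\vartheta\|^2\le\|\theta-\vartheta\|^2+2\big(u(\theta)-u(\vartheta)\big)-\mathcal B_D(\vartheta,\theta)-\mathcal B_{D'}(\theta,\vartheta)+2\tau$.

Let $P,P'$ be the two transition operators. Define the cumulative losses $\psi_m=\sum_{k<m}P^ku$ and $\psi_m'=\sum_{k<m}P'^ku$. Projection is non-expansive, so summing part 3 gives, for arbitrary starting points,

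$$
\mathbb E\|\theta_m-\theta_m'\|^2\le\|\theta_0-\theta_0'\|^2+2\big(\psi_m(\theta_0)-\psi_m'(\theta_0')\big)+2\tau m. \tag{1}
$$

In particular,

$$
\mathsf{Dist}\le2(\mathsf{Mem}+\tau). \tag{2}
$$

Privacy concerns rare events, so a second moment is not enough. Here it implies a Gaussian tail.

**Lemma 2** (Tails from second moments). Let $A^2\ge\max\{\mathsf{Dist},\tau\}$. For every common start and every power of two $m\le K$,
$$\mathbb E\exp\Big(\frac{\|\theta_m-\theta_m'\|^2}{1800A^2m}\Big)\le3 .$$

### 3.2 Contribution of each stage of training

Every $K\ge1$ can be written as $\sum_{j=0}^Jc_j2^j$ with $c_j\in\{1,2\}$. So we can split the $K$ steps into consecutive blocks whose lengths $m_1\ge\dots\ge m_N=1$ are powers of two, with

$$
m_{i+1}\ge m_i/2,\qquad m_1\ge K/4,\qquad N\le2\Lambda. \tag{3}
$$

At the start of block $i$, branch off from the run on $D$ and train the branch on $D'$ until the block ends. Let $M_i$ be the expectation of $u(\text{main run})-u(\text{branch})$, averaged over the $m_i$ times at which a step of the block begins.

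**Theorem 1** (Privacy loss by stages). For any fixed starting point,
$$R_1(\Theta_K\|\Theta_K')\le2\sum_{i<N}M_i+6\tau\Lambda^2 .$$

A step taken $j$ iterations before the end lies in a block of length of order $j$. It therefore contributes its memorization with a weight of order $1/j$. The $M_i$ involve only checkpoints of the actual run, yet the bound holds against every white-box adversary.

### 3.3 Privacy guarantee for noisy GD

**Theorem 2** (Small memorization implies privacy). Let $A^2\ge\max\{\mathsf{Dist},\tau\}$; by (2), $A^2=2(\mathsf{Mem}+\tau)$ is a valid choice. For every start, every $m\le K$ and every $1\le\alpha\le\frac1{90A}$,
$$R_\alpha(\Theta_m\|\Theta_m')\le C\alpha\Lambda\,(A^2+\tau\Lambda).$$
The same bound holds with $D$ and $D'$ exchanged.

For example, suppose that every iterate is $s$-uniformly stable in the sense of [18], from every start. Then $\mathsf{Mem}\le2s/(n\sigma^2)$, and the theorem gives a privacy guarantee.

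When the two runs cannot drift arbitrarily far apart, one finite horizon controls all others.

**Corollary 1** (Converging privacy loss). Let $\rho=\mathrm{diam}(\mathcal C)/(\sigma\sqrt\eta)$. If the losses are $\lambda$-strongly convex with $\eta\lambda\le1$, one may instead take $\rho=4\sqrt\tau/(\eta\lambda)$. If $K\ge\rho^2/A^2$ in Theorem 2, then its conclusion holds for all $m\ge1$, with the same $\Lambda$.

The hypothesis can also be checked on exact minimizers. Call the pair $D,D'$ **$\Gamma$-stable** if the following holds, and also holds with $D$ and $D'$ exchanged. For every $a\in\mathbb R^d$ and every minimizer $\theta$ of $\mathcal L_D+\langle a,\cdot\rangle$ on $\mathcal C$, there is a minimizer $\theta'$ of $\mathcal L_{D'}+\langle a,\cdot\rangle$ on $\mathcal C$ with $|u(\theta)-u(\theta')|\le\Gamma$. This is a form of uniform stability [10] that tolerates an added linear term.

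**Corollary 2** (Stable minimizers imply privacy). If the pair is $\Gamma$-stable, then Theorem 2 applies with $A^2=2(\Gamma+\tau)$.

In particular, suppose that on $\mathcal C$ the objectives are $\lambda$-strongly convex and $\ell(\cdot\,;\mathbf x')-\ell(\cdot\,;\mathbf x)$ is $S$-Lipschitz, both in the same **arbitrary norm**. Then one can take
$$\Gamma=\frac{S^2}{\lambda n^2\sigma^2}.$$

In the Euclidean norm, $\alpha\Gamma$ is the limiting bound of [13]. On a compact domain under (S), the trivial estimate $\Gamma=S_g\,\mathrm{diam}(\mathcal C)/(n\sigma^2)$ has the order of the limiting bound of [2]. In their own settings those results remain sharper, as they have no logarithmic factor and no additive one-step term.

## 4 Tightness analysis: a lower bound for every convex loss

We now prove the converse of Theorem 2. The main observation is that the left side of (1) is nonnegative for *all* pairs of starting points. This forces $\psi_m$ to be regular.

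**Lemma 3** (Regularity of the cumulative loss). Let $a>0$ satisfy $a\ge\tau m+\sup_{\mathcal C}(\psi_m-\psi_m')$. Then $\psi_m=\phi+h$ on $\mathcal C$, where $\phi$ is $\sqrt{2a}$-Lipschitz and $0\le h\le a$.

For the converse we also need the injected noise to dominate the minibatch noise.

- **(M)** We have $\tau\le1$, and on each of the two datasets $\|g_B-g_{\tilde B}\|\le\sigma/\sqrt\eta$ on $\mathcal C$ for all batches $B,\tilde B$.

Given $\tau\le1$, this is automatic for full batches and in case (N).

**Lemma 4** (Concentration of the iterates). Under (M), for every start, every $1$-Lipschitz $\phi$ and every $t\ge0$,
$$\Pr\big[\,|\phi(\theta_m)-\mathbb E\phi(\theta_m)|>t\sqrt m\,\big]\le Ce^{-ct^2}.$$
The same holds for $\theta_m'$.

For smooth losses and full batches, this follows from propagating a log-Sobolev inequality as in [27, 13]. In [13] that inequality gives an upper bound on the privacy loss. Here it gives a lower bound.

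**Theorem 3** (Privacy implies small memorization). Assume (M). If $\mathsf{Adv}\le\nu^2$ with $0<\nu\le\frac1{2\Lambda}$, then
$$\mathsf{Mem}\le C\big(\tau+\Lambda^2\nu^2\log(1/\nu)\big).$$

The usual argument from privacy to generalization multiplies $\nu$ by the range of the loss. Theorem 3 is quadratic in $\nu$ and does not involve that range. This is why it matches Theorem 2.

Memorization compares two datasets. The next theorem shows that it can be read from the randomness of training on just one.

**Theorem 4** (Fluctuation determines memorization).

1. If (M) holds and $\mathsf{Mem}+\tau\le1$, then $\mathsf{Fluc}\le C(\mathsf{Mem}+\tau)$.
2. If $\max\{\mathsf{Fluc},\tau\}\le\nu^2$ and $\nu\le c/\Lambda^2$, then $\mathsf{Mem}\le C\Lambda^3\nu^2$.

Combining these statements gives our main result.

**Theorem 5** (Equivalence). Assume (M). Let $\nu\in(0,1)$ and $\bar\Lambda=\log_2(2K/\nu)$ satisfy $\tau\le\nu^2$ and $\nu\le c/\bar\Lambda^2$. Suppose that **any one** of $\mathsf{Mem},\mathsf{Dist},\mathsf{Fluc},\mathsf{Adv}$ is at most $\nu^2$. Then **all four** are at most $C\bar\Lambda^4\nu^2$. Moreover, for every start and every $m\le K$,
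$$
\max\{R_\alpha(\Theta_m\|\Theta_m'),\,R_\alpha(\Theta_m'\|\Theta_m)\}\le C\alpha\bar\Lambda^4\nu^2
\qquad\text{for }1\le\alpha\le\frac{c}{\bar\Lambda^{3/2}\nu}.
$$

By Pinsker's inequality, the bound $\sup R_1\le\nu^2$ is another sufficient hypothesis, which closes the circle of implications. For $\varepsilon\le1$ and $\delta\le1/e$, the algorithm is $(\varepsilon,\delta)$-DP once the hypothesis holds for all neighboring pairs with $\nu\le c\varepsilon/(\bar\Lambda^2\log\frac1\delta)$.

Neither the logarithmic loss nor convexity can be dropped from the equivalence.

**Proposition 1** (Limits of the equivalence). Let $\nu>0$.

1. For every power of two $K\ge2$, there is a convex quadratic instance of (S) with $\tau\le\nu^2$, $\mathsf{Dist}\le4\nu^2$ and $R_\alpha(\Theta_K\|\Theta_K')\ge\frac1{16}\alpha\nu^2\log_2K$.
2. There is a concave quadratic loss with $\tau=\nu^2$ and $R_\alpha\le\frac54\alpha\nu^2$ at all times, for which $\mathsf{Mem}$ grows exponentially in $K$.

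## 5 Utility analysis for noisy gradient descent

Corollary 2 lets a regularizer supply the geometry, while the noise and the projection stay Euclidean. We use the setting of Gopi et al. [17].

Let $\mathcal C$ be compact. Let the losses be convex and $G$-Lipschitz in an arbitrary norm. Let $\Phi$ be $1$-strongly convex in that norm, with range at most $\Omega$ on $\mathcal C$. Let $L$ bound the Euclidean norm of the subgradients of $\ell+\lambda\Phi$ on $\mathcal C$, for all $0\le\lambda\le G/\sqrt\Omega$.

**Theorem 6** (Utility in every norm). Let $\varepsilon\le1$ and $\delta\le1/e$, and set
$$
K=\Big\lceil\frac{n^2L^2\,\mathrm{diam}(\mathcal C)^2}{G^2\Omega}\Big\rceil,\quad
\nu=\frac{c\,\varepsilon}{\Lambda\log(1/\delta)},\quad
\sigma^2=\frac{G\sqrt{\Omega/d}}{n\nu},\quad
\lambda=\frac{d\sigma^2}{\Omega},\quad
\eta=\frac{\nu^2\sigma^2}{4L^2}.
$$
Assume $n\nu\ge\sqrt d$. Then Algorithm 1, run with $b=1$ on the losses $\ell+\lambda\Phi$, is $(\varepsilon,\delta)$-DP and satisfies
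$$
\mathbb E\,\mathcal L_D(\theta_K)-\min_{\mathcal C}\mathcal L_D\le C\,\frac{G\sqrt{\Omega d}}{n\varepsilon}\,\Lambda^2\log\frac1\delta .
$$

This is the rate of [17] up to logarithmic factors. The Euclidean parameters enter the error only through $\log K$.

Table 1 compares the rates for $1$-Lipschitz losses on the unit $\ell_p$ ball, for fixed $p\in(1,2)$ and $\Phi=\frac{\|\cdot\|_p^2}{2(p-1)}$. There the rate $\sqrt d/(n\varepsilon)$ is optimal [6, 17], while a Euclidean analysis pays for a Lipschitz constant as large as $d^{1/p-1/2}$. The rate was known. What is new is that ordinary noisy SGD attains it.

*Table 1: Excess empirical risk on the unit $\ell_p$ ball, ignoring logarithmic factors.*

| | Method | Excess risk |
|---|---|---|
| Bassily et al. [7] | Isotropic noisy SGD, composition | $d^{1/p}/(n\varepsilon)$ |
| Gopi et al. [17] | Regularized exponential mechanism | $\sqrt d/(n\varepsilon)$ |
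| Theorem 6 | Isotropic noisy SGD, hidden state | $\sqrt d/(n\varepsilon)$ |

## 6 Conclusions

For convex losses, the hidden-state privacy of noisy gradient descent is determined by how much the algorithm memorizes, relative to its temperature. This holds for each loss and each pair of datasets, and it does not require the algorithm to be near equilibrium.

**Future work.** Theorem 5 loses four logarithmic factors, and Proposition 1 shows only that one is needed. Apart from Theorem 1, the constants are too large for numerical accounting. The Rényi order is limited, and the one-step term does not benefit from subsampling. The converse takes the worst case over starting points, and we do not prove it for a fixed start. Gradient clipping is covered only when the clipped gradients are themselves gradients of convex losses.

## References

[1] J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. 2023.

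[2] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS 2022.

[3] G. Aminian, Y. Bu, L. Toni, M. Rodrigues, G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. NeurIPS 2021.

[4] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.

[5] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS 2020.

[6] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT 2021.

[7] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.

[8] A. Bertazzi, T. Johnston, G. Roberts, A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. ICML 2025.

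[9] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML 2024.

[10] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[11] M. Bravo, J. P. Flores-Mella, C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.

[12] E. Chien, P. Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. 2024.

[13] R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS 2021.

[14] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC 2020.

[15] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[17] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA 2023.

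[18] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML 2016.

[19] M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: How private is private SGD? NeurIPS 2020.

[20] E. J. McShane. Extension of range of functions. Bull. AMS, 1934.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[22] I. Mironov. Rényi differential privacy. CSF 2017.

[23] M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. Ann. Probab., 2005.

[24] T. Ryffel, F. Bach, D. Pointcheval. Differential privacy guarantees for stochastic gradient Langevin dynamics. arXiv:2201.11980.

[25] A. Sablayrolles, M. Douze, C. Schmid, Y. Ollivier, H. Jégou. White-box vs black-box: Bayes optimal strategies for membership inference. ICML 2019.

[26] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML 2013.

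[27] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. NeurIPS 2019.

[28] Y.-X. Wang, J. Lei, S. Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. PSD 2016.

[29] T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. ICML 2004.

[30] J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS 2022.

[31] S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. CSF 2018.

---

# Appendix

Appendices A and B use the units $\eta=\sigma=1$. The function $u$ is $\sqrt\tau$-Lipschitz on $\mathcal C$, and the iterates have finite moments. By Lemma 1, coupled runs from a common start are within $2k\sqrt\tau$ of each other after $k$ steps. So the expectations below exist, and $\mathsf{Mem}$ and $\mathsf{Dist}$ are finite.

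## A Proofs for Section 3: Privacy analysis

### Proof of Lemma 1

In case (N), any two batch subgradients, at any two points, differ by at most $2L=\sqrt\tau$. This gives part 1. Part 2 follows by expanding the square and using monotonicity of subgradients.

In case (S), part 1 is the definition of $\tau$. Let $f,f'$ be the batch losses on $D,D'$, with gradients $g,g'$ and Bregman divergences $\mathcal B_f,\mathcal B_{f'}$. They are convex and $\frac12$-smooth, so by [21, Theorem 2.1.5],

$$
\|g(\theta)-g(\vartheta)\|^2\le\mathcal B_f(\vartheta,\theta)\le\langle g(\theta)-g(\vartheta),\theta-\vartheta\rangle, \tag{4}
$$

and likewise for $f'$. This gives part 2.

For part 3, in either case, put $e=g(\theta)-g'(\vartheta)$, $u_B=f'-f$ and $\mathcal B=\mathcal B_f(\vartheta,\theta)+\mathcal B_{f'}(\theta,\vartheta)$. Expanding the definitions gives
$$\langle e,\theta-\vartheta\rangle=\mathcal B-\big(u_B(\theta)-u_B(\vartheta)\big).$$

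We claim that $\|e\|^2\le\mathcal B+2\tau$. This is clear in case (N). In case (S), part 1 and (4) give both
$$\|e\|^2\le2\mathcal B_f(\vartheta,\theta)+2\tau\qquad\text{and}\qquad\|e\|^2\le2\mathcal B_{f'}(\theta,\vartheta)+2\tau,$$
and we average the two. Therefore
$$\|\theta-\vartheta-e\|^2\le\|\theta-\vartheta\|^2+2\big(u_B(\theta)-u_B(\vartheta)\big)-\mathcal B+2\tau .$$
The right side is affine in $(f,f')$. Averaging over $B$ proves part 3. ∎

### Proof of Lemma 2

Let $\Delta_m=\|\theta_m-\theta_m'\|$ and $\zeta_m=\Delta_m+2\sqrt{\tau m}$. From every start, $\mathbb E\zeta_m^2\le9A^2m$ for $m\le K$, and $\zeta_1\le3A$ surely.

*Subadditivity.* At time $m$, start a third run on $D'$ from $\theta_m$, with the same batches and noise. Let $\tilde\Delta_m$ be its distance from $\theta_{2m}$ after $m$ steps. By Lemma 1(2), its distance from $\theta_{2m}'$ is at most $\Delta_m+\sqrt{\tau m}$. Since $1+2\sqrt2\le4$,

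$$
\zeta_{2m}\le\zeta_m+\tilde\zeta_m,\qquad\text{where }\tilde\zeta_m=\tilde\Delta_m+2\sqrt{\tau m}. \tag{5}
$$

Given the first $m$ steps, $\tilde\zeta_m$ is distributed as $\zeta_m$ for the start $\theta_m$.

*Small exponents.* Let $p(x)=e^x-1-x$ and $q(x)=p(x)-x^2/2$. Both are nonnegative and increasing on $[0,\infty)$, and

$$
q(x+y)=q(x)+q(y)+x\,p(y)+y\,p(x)+p(x)p(y). \tag{6}
$$

Fix $t>0$ and write $s_m=3At\sqrt m$. We claim that $\mathbb E\,q(t\zeta_m)\le2s_m^3$ from every start, for every power of two $m\le K$ with $s_m\le0.1$.

For $m=1$ this follows from $t\zeta_1\le s_1$. Suppose it holds for $m$. Then
$$\mathbb E\,t\zeta_m\le s_m,\qquad \mathbb E\,p(t\zeta_m)\le s_m^2/2+2s_m^3\le0.7s_m^2 .$$
Conditioning on the first $m$ steps in (5) and (6),
$$\mathbb E\,q(t\zeta_{2m})\le4s_m^3+1.4s_m^3+0.49s_m^4\le5.45s_m^3\le2s_{2m}^3 .$$
This proves the claim. Hence $\mathbb Ee^{t\zeta_m}\le1+s_m+0.7s_m^2\le e^{0.11}$ whenever $s_m\le0.1$.

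*All exponents.* Suppose $s_1\le0.1<s_m$, and let $m'$ be the largest power of two with $s_{m'}\le0.1$. Then $m/m'\le200s_m^2$, and repeated use of (5) gives
$$\mathbb Ee^{t\zeta_m}\le e^{0.11m/m'}\le e^{22s_m^2}.$$
If $s_1>0.1$, then (5) gives $t\zeta_m\le ms_1\le10s_m^2$ surely.

So in all cases $\mathbb Ee^{t\zeta_m}\le2e^{225A^2mt^2}$, and this is trivially true for $t\le0$ as well. Put $t=W/(30A\sqrt m)$ for an independent standard normal $W$, and integrate over $W$:
$$\mathbb Ee^{\zeta_m^2/(1800A^2m)}\le2\,\mathbb Ee^{W^2/4}=2\sqrt2<3 .\qquad ∎$$

### Proofs of Theorems 1 and 2

It suffices to treat the iterate $K$. For an earlier iterate $m$, apply the same argument with $K$ replaced by $m$.

*The steered run.* Alongside the run $\theta_k$ on $D$, define
$$y_{k+1}=\Pi_{\mathcal C}\big(T_{B_k}'y_k+v_k+\sqrt2Z_k\big),$$
where $v_k$ depends only on the past and on $B_k$. We choose the $v_k$ so that $y_K=\theta_K$. For later use we allow an initial distance $d_0=\|\theta_0-y_0\|$, which is zero in Theorems 1 and 2.

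In a block $i<N$, let $w_k$ be the branch of Section 3.2, driven by the same batches and noise. When $j$ steps of the block remain, set
$$v_k=e_k/j,\qquad e_k=T_{B_k}'w_k-T_{B_k}'y_k .$$
Then $\|w_{k+1}-y_{k+1}\|\le(1-1/j)\|e_k\|$. For $j>1$, Lemma 1(2) gives
$$\|v_k\|^2+\frac{\|w_{k+1}-y_{k+1}\|^2}{j-1}\le\frac{\|e_k\|^2}{j}\le\frac{\|w_k-y_k\|^2}{j}+\frac\tau j .$$
For $j=1$ the same holds without the second term on the left, and $y_{k+1}=w_{k+1}$.

Let $d_i$ be the distance between the main run and the branch at the end of block $i$. At that time $y$ equals the branch, so $d_i$ is also the distance from $y$ to the start of the next branch. By telescoping, the sum of $\|v_k\|^2$ over block $i$ is at most $d_{i-1}^2/m_i+\tau\Lambda$.

The last block has one step. There we set $v_k=T_{B_k}\theta_k-T_{B_k}'y_k$, which gives $y_K=\theta_K$. By Lemma 1, $\|v_k\|^2\le2d_{N-1}^2+4\tau$. Using (3),

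$$
\mathcal E:=\sum_k\|v_k\|^2\le\frac{8d_0^2}{K}+4\sum_{1\le i<N}\frac{d_i^2}{m_i}+6\tau\Lambda^2. \tag{7}
$$

*Change of measure.* Let $\mathbb P$ be the law of the batches and the noise. Put
$$X=\frac1{\sqrt2}\sum_k\langle v_k,Z_k\rangle,\qquad d\mathbb Q=e^{-X-\mathcal E/4}\,d\mathbb P .$$
Under $\mathbb Q$, each $B_k$ is still uniform given the past. Given the past and $B_k$, the vector $v_k+\sqrt2Z_k$ is $\mathcal N(0,2\mathbb I_d)$. So the random variable $\theta_K=y_K$ has law $\Theta_K$ under $\mathbb P$ and law $\Theta_K'$ under $\mathbb Q$. By data processing,
$$R_\alpha(\Theta_K\|\Theta_K')\le R_\alpha(\mathbb P\|\mathbb Q).$$

For $\alpha=1$ the right side equals $\mathbb E\,\mathcal E/4$. Applying (1) conditionally on the start of block $i$ gives $\mathbb E\,d_i^2/m_i\le2M_i+2\tau$. Together with (7) and $N\le2\Lambda$, this proves Theorem 1. The bound $\mathbb E\,d_i^2/m_i\le A^2$ proves Theorem 2 for $\alpha=1$.

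For $\alpha>1$, put $a=\alpha-1$. Since $\mathbb Ee^{2aX-a^2\mathcal E}=1$, Cauchy–Schwarz gives
$$
e^{aR_\alpha(\mathbb P\|\mathbb Q)}=\mathbb Ee^{aX+a\mathcal E/4}
\le\big(\mathbb Ee^{(a^2+a/2)\mathcal E}\big)^{1/2}
\le\big(\mathbb Ee^{a\alpha\mathcal E}\big)^{1/2}.
$$
If $\alpha\le\frac1{90A}$, then $7200a\alpha A^2\le1$. Conditionally on the start of block $i$, Lemma 2 and Jensen's inequality give
$$\mathbb Ee^{4a\alpha d_i^2/m_i}\le3^{7200a\alpha A^2}.$$
Applying this to the blocks from last to first in (7),

$$
R_\alpha(\Theta_K\|\Theta_K')\le C\alpha\Big(A^2\Lambda+\tau\Lambda^2+\frac{d_0^2}{K}\Big). \tag{8}
$$

This proves Theorem 2. Its hypothesis is symmetric in $D$ and $D'$, so the bound also holds in the other direction. ∎

### Proof of Corollary 1

The coupled runs stay within distance $\rho$ of each other. This is clear when $\rho$ is the diameter. In the strongly convex case, write $\kappa$ for the product $\eta\lambda$ in the original units. Lemma 1 gives
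$$\Delta_{k+1}\le\sqrt{(1-\kappa)\Delta_k^2+\tau}+\sqrt\tau\le(1-\kappa/2)\Delta_k+2\sqrt\tau,$$
so $\Delta_k\le4\sqrt\tau/\kappa$.

For $m>K$, take $v_k=0$ during the first $m-K$ steps and use the steering above during the last $K$. Then (8) holds with $d_0$ replaced by $\rho$, and $\rho^2/K\le A^2$. ∎

### Proof of Corollary 2

Fix $\theta\in\mathcal C$ and let $F=\mathcal L_D-\langle\nabla\mathcal L_D(\theta),\cdot\rangle$, which $\theta$ minimizes. Let $\theta'$ be the minimizer of $F+u$ given by stability. For every $\vartheta\in\mathcal C$,
$$F(\theta)+u(\theta)\le F(\theta')+u(\theta')+\Gamma\le F(\vartheta)+u(\vartheta)+\Gamma .$$
Thus $u(\theta)-u(\vartheta)\le\mathcal B_D(\vartheta,\theta)+\Gamma$. Exchanging the datasets and the two points gives $u(\theta)-u(\vartheta)\le\mathcal B_{D'}(\theta,\vartheta)+\Gamma$.

Insert the sum of these two inequalities in Lemma 1(3). The expected squared distance then grows by at most $2(\Gamma+\tau)$ per step, so $\mathsf{Dist}\le2(\Gamma+\tau)$.

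For the last claim, return to the original units and write $|\cdot|$ for the given norm. Adding the strong convexity inequalities at the two minimizers gives
$$\lambda|\theta-\theta'|^2\le\sigma^2\big(u(\theta)-u(\theta')\big)\le\frac Sn|\theta-\theta'| .$$
Hence $0\le u(\theta)-u(\theta')\le S^2/(\lambda n^2\sigma^2)$. ∎

## B Proofs for Section 4: Tightness analysis

We use the following form of McShane's construction [20]. Suppose that $|F(x)-F(y)|\le\varrho(x,y)+a$ for a metric $\varrho$. Then

$$
\tilde F(x)=\inf_y\{F(y)+\varrho(x,y)\}\ \text{ is $1$-Lipschitz for $\varrho$, and }\ 0\le F-\tilde F\le a. \tag{9}
$$

### Proof of Lemma 3

Apply (1) with $\theta_0=\theta$ and $\theta_0'=\vartheta$. Its left side is nonnegative, so
$$\psi_m'(\vartheta)\le\psi_m(\theta)+\tfrac12\|\theta-\vartheta\|^2+\tau m .$$
Also $\psi_m(\vartheta)\le\psi_m'(\vartheta)+a-\tau m$. Therefore
$$\psi_m(\vartheta)-\psi_m(\theta)\le\tfrac12\|\theta-\vartheta\|^2+a\qquad\text{for all }\theta,\vartheta\in\mathcal C .$$

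For $\theta\ne\vartheta$, cut the segment between them into $l=\lceil\|\theta-\vartheta\|/\sqrt{2a}\,\rceil$ equal pieces, and add the inequalities for the pieces:
$$\psi_m(\vartheta)-\psi_m(\theta)\le\frac{\|\theta-\vartheta\|^2}{2l}+la\le\sqrt{2a}\,\|\theta-\vartheta\|+a .$$
Now apply (9). ∎

### Proof of Lemma 4

Consider two runs on $D$ from the same start, driven by inputs $\xi=(B_k,Z_k)_{k<m}$ and $\tilde\xi=(\tilde B_k,\tilde Z_k)_{k<m}$. Put
$$e_k=\mathbf 1\{B_k\ne\tilde B_k\}+\sqrt2\|Z_k-\tilde Z_k\|,\qquad \varrho(\xi,\tilde\xi)=\sum_ke_k .$$
By Lemma 1(2) and (M), the distance $\delta_k$ between the runs satisfies $\delta_{k+1}\le\sqrt{\delta_k^2+\tau}+e_k$. By induction, $\delta_m\le\sqrt{\tau m}+\varrho(\xi,\tilde\xi)$.

By (9), $\phi(\theta_m)$ is within $\sqrt{\tau m}\le\sqrt m$ of a function $\tilde F(\xi)$ that is $1$-Lipschitz for $\varrho$. Reveal $B_0,Z_0,B_1,Z_1,\dots$ one at a time, and consider the Doob martingale of $\tilde F$.

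- The increment for a batch is conditionally sub-Gaussian with variance proxy $\frac14$, by Hoeffding's lemma.
- The increment for a noise vector is conditionally sub-Gaussian with variance proxy $2$, by Gaussian concentration [16].

So $\tilde F$ is sub-Gaussian with variance proxy $9m/4$, and the lemma follows. ∎

### The doubling recursion

Let $J=\lceil\log_2K\rceil\le\Lambda$, and define
$$
a_m=\tau m+\sup_{\mathcal C}(\psi_m-\psi_m'),\qquad
r_j=\max_{1\le m\le\min\{2^j,K\}}\frac{a_m}{m}.
$$
Then $r_0=\tau$ and $r_J=\mathsf{Mem}+\tau$.

For $2\le m\le\min\{2^{j+1},K\}$, write $m=p+q$ with $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$. Both $p$ and $q$ are at most $2^j$. Since $\psi_m=\psi_p+P^p\psi_q$, and likewise with primes,
$$\psi_m-\psi_m'=(\psi_p-\psi_p')+P'^p(\psi_q-\psi_q')+(P^p-P'^p)\psi_q .$$
Therefore

$$
a_m\le mr_j+\sup_{\mathcal C}\,(P^p-P'^p)\psi_q. \tag{10}
$$

### Proof of Theorem 3

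Let $\epsilon=\sqrt{\mathsf{Adv}}$. Let $\omega$ be the supremum of $|\mathbb E\phi(\theta_m)-\mathbb E\phi(\theta_m')|/\sqrt m$ over common starts, $m\le K$ and $1$-Lipschitz $\phi$.

Apply Lemma 3 to $\psi_q$ with $a=qr_j$. The Lipschitz part is controlled by $\omega$ and the bounded part by $\epsilon$:
$$(P^p-P'^p)\psi_q\le\sqrt{2qr_j}\;\omega\sqrt p+\epsilon qr_j\le m\big(\omega\sqrt{r_j}+\epsilon r_j\big).$$
By (10), $r_{j+1}\le(1+\epsilon)r_j+\omega\sqrt{r_j}$, and so $\sqrt{r_{j+1}}\le\sqrt{1+\epsilon}\,(\sqrt{r_j}+\omega)$. Iterating,

$$
\mathsf{Mem}+\tau\le e^{\epsilon\Lambda}\big(\sqrt\tau+\Lambda\omega\big)^2. \tag{11}
$$

It remains to bound $\omega$. Couple variables $Y,Y'$, distributed as $\phi(\theta_m),\phi(\theta_m')$, so that the event $E=\{Y\ne Y'\}$ has probability at most $\nu\le\frac12$. Then
$$
(1-\Pr[E])(\mathbb EY-\mathbb EY')=\mathbb E\big[(Y-\mathbb EY)\mathbf 1_E\big]-\mathbb E\big[(Y'-\mathbb EY')\mathbf 1_E\big].
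$$
By Lemma 4, each term on the right has absolute value at most
$$\sqrt m\int_0^\infty\min\{\nu,Ce^{-ct^2}\}\,dt\le C\sqrt m\,\nu\sqrt{\log(1/\nu)} .$$
Thus $\omega\le C\nu\sqrt{\log(1/\nu)}$. Since $\epsilon\Lambda\le1$, inequality (11) proves the theorem. ∎

### Proof of Theorem 4

Write $S_m=m\bar u_m$, and split $m=p+q$ as above. The conditional mean of $S_m-S_p$, given the first $p$ steps, is $\psi_q(\theta_p)$.

*Part 1.* Let $r=\mathsf{Mem}+\tau\le1$, and let $V_m$ be the supremum of $\mathrm{Var}(S_m)$ over starts. By Lemmas 3 and 4, the standard deviation of $\psi_q(\theta_p)$ is at most
$$C\sqrt{rqp}+rq\le C_0\sqrt r\,m$$
for an absolute constant $C_0$. By the law of total variance,
$$\mathrm{Var}(S_m)\le\mathrm{Var}\big(S_p+\psi_q(\theta_p)\big)+V_q\le2V_p+2C_0^2rm^2+V_q .$$
We have $V_1=0$. Since $p\le m/2$ and $q\le2m/3$, we also have $2p^2+q^2\le\frac{17}{18}m^2$. By induction, $V_m\le36C_0^2rm^2$.

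*Part 2.* The standard deviation of $\psi_q(\theta_p)$ is at most that of $S_m-S_p$, which is at most $2\nu m$. Cauchy–Schwarz under $\Theta_p$ gives

$$
|(P^p-P'^p)\psi_q|\le2\nu m\sqrt{e^{R_2(\Theta_p'\|\Theta_p)}-1}. \tag{12}
$$

We show by induction on $j\le J$ that $r_j\le C_1\nu^2\Lambda(j+1)^2$, for a large absolute constant $C_1\ge1$. This holds for $j=0$.

Suppose it holds for some $j<J$. By (2), Theorem 2 applies at horizon $\min\{2^j,K\}$ with $A^2=2r_j$. If $c$ is small in terms of $C_1$, the assumption $\nu\le c/\Lambda^2$ makes the order $\alpha=2$ admissible and gives
$$R_2(\Theta_p'\|\Theta_p)\le C\Lambda(r_j+\tau\Lambda)\le C_2C_1\nu^2\Lambda^2(j+1)^2\le1 .$$
Here $C_2$ does not depend on $C_1$ or $c$. Using $e^x-1\le2x$ on $[0,1]$ in (12), and then (10),
$$r_{j+1}\le r_j+2\sqrt{2C_2C_1}\;\nu^2\Lambda(j+1).$$
For $C_1\ge2C_2$ this is at most $C_1\nu^2\Lambda(j+2)^2$, which completes the induction. Taking $j=J$ proves part 2. ∎

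### Proof of Theorem 5

We first show that each of the four hypotheses implies

$$
\mathsf{Mem}+\tau\le C\bar\Lambda^3\nu^2. \tag{13}
$$

- If $\mathsf{Mem}\le\nu^2$, this is immediate.
- If $\mathsf{Adv}\le\nu^2$, it is Theorem 3.
- If $\mathsf{Fluc}\le\nu^2$, it is Theorem 4(2).
- If $\mathsf{Dist}\le\nu^2$, then $\omega\le\nu$. Theorem 2 with $A=\nu$ and Pinsker's inequality give $\epsilon\le C\nu\Lambda\le1/\Lambda$. Now use (11).

For small $c$, the right side of (13) is at most $1$. So (2) bounds $\mathsf{Dist}$, and Theorem 4(1) bounds $\mathsf{Fluc}$. Theorem 2 with $A^2=C\bar\Lambda^3\nu^2$ gives the Rényi bound, and Pinsker's inequality then bounds $\mathsf{Adv}$.

The $(\varepsilon,\delta)$ statement after the theorem follows by taking $\alpha=1+2\log(1/\delta)/\varepsilon$. ∎

### Proof of Proposition 1

Take $n=b=1$, $\mathcal C=\mathbb R^d$ and $\mathbf x=0$. In both parts, $\Theta_m$ and $\Theta_m'$ are Gaussians with the same diagonal covariance, and $\theta_m-\theta_m'$ is deterministic and independent of the start. Hence $R_\alpha$ equals $\alpha/2$ times the sum over coordinates of the squared mean difference divided by the variance.

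*Part 1.* Let $d=\log_2K$, $\lambda_j=2^{-j}$ and
$$\ell(\theta;\mathbf x)=\tfrac12\sum_{j=1}^d\lambda_j\theta_j^2+\langle\mathbf x,\theta\rangle,\qquad \mathbf x_j'=\nu\sqrt{\lambda_j}.$$
Then $\beta=\frac12$ and $\tau\le\nu^2$. Coordinate $j$ of $\theta_m-\theta_m'$ equals $\nu\big(1-(1-\lambda_j)^m\big)/\sqrt{\lambda_j}$. Therefore
$$\frac{\|\theta_m-\theta_m'\|^2}{m}\le\nu^2\sum_j\min\Big\{m\lambda_j,\frac1{m\lambda_j}\Big\}\le4\nu^2 .$$
At $m=K$, the difference in coordinate $j$ is at least $\nu/(2\sqrt{\lambda_j})$, and the variance is at most $2/\lambda_j$. So each of the $d$ coordinates contributes at least $\alpha\nu^2/16$.

*Part 2.* Let $d=1$, $\ell(\theta;\mathbf x)=-\theta^2/4+\mathbf x\theta$ and $\mathbf x'=\nu$. Then $\theta_m-\theta_m'=2\nu\big((3/2)^m-1\big)$, and the variance is $\frac85\big((9/4)^m-1\big)$. So $R_\alpha\le\frac54\alpha\nu^2$ for all $m$, while
$$u(\theta_m)-u(\theta_m')=2\nu^2\big((3/2)^m-1\big).\qquad ∎$$

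## C Proofs for Section 5: Utility analysis

### Proof of Theorem 6

*Privacy.* The condition $n\nu\ge\sqrt d$ gives $\lambda\le G/\sqrt\Omega$. So (N) holds for the regularized losses, with $\tau=\nu^2$.

The regularizer cancels in $u$. Corollary 2 with $S=2G$ therefore gives $\Gamma=4\nu^2$ for every neighboring pair. By Theorem 2, $R_\alpha\le C\alpha\Lambda^2\nu^2$ for $\alpha\le1/(300\nu)$.

Take $\alpha=1+2\log(1/\delta)/\varepsilon$. For small $c$ this order is admissible and $R_\alpha\le\varepsilon/2$. Hence the algorithm is $(\varepsilon,\delta)$-DP.

*Utility.* We use the last-iterate argument of [29, 26]. Let $f=\mathcal L_D+\lambda\Phi$ and $e=\eta L^2/2+d\sigma^2$. Extend the run by one step, expand the squared distance in each update, and sum. For any $\vartheta\in\mathcal C$ determined by time $k_0$, this gives

$$
\sum_{k=k_0}^K\mathbb E\big[f(\theta_k)-f(\vartheta)\big]\le\frac{\mathbb E\|\theta_{k_0}-\vartheta\|^2}{2\eta}+(K-k_0+1)\,e. \tag{14}
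$$

Let $F_j=\frac1{j+1}\sum_{k=K-j}^K\mathbb Ef(\theta_k)$. Taking $k_0=K-j$ and $\vartheta=\theta_{K-j}$ gives $F_j\le\mathbb Ef(\theta_{K-j})+e$. Thus
$$jF_{j-1}=(j+1)F_j-\mathbb Ef(\theta_{K-j})\le jF_j+e .$$
Dividing by $j$ and summing over $j=1,\dots,K$ gives $\mathbb Ef(\theta_K)=F_0\le F_K+e\Lambda$.

Now apply (14) with $k_0=0$ and $\vartheta$ a minimizer of $\mathcal L_D$:
$$
\mathbb E\,\mathcal L_D(\theta_K)-\min_{\mathcal C}\mathcal L_D\le\lambda\Omega+\frac{\mathrm{diam}(\mathcal C)^2}{2\eta K}+(1+\Lambda)\,e .
$$
With the stated parameters, the first term equals $d\sigma^2$, the second is at most $2d\sigma^2$, and $e\le2d\sigma^2$. Finally,
$$d\sigma^2=\frac{G\sqrt{\Omega d}}{n\nu}=\frac{G\sqrt{\Omega d}\;\Lambda\log(1/\delta)}{c\,n\varepsilon}.\qquad ∎$$
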